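# A Short Proof That Troubleshooting Is NP-Hard

Claude

*Autonomous unpublished manuscript*

Vomlelová showed that minimizing the expected cost of repair (ECR) is NP-hard in four troubleshooting models: with dependent costs, with dependent actions, with dependent faults, and with observations. In each, work ends at the first successful action. We derive all four results from one elementary lemma. Adding a very probable fault with a very expensive repair reduces the analysis of a strategy to the single path on which every answer is "no." That path is a Hamiltonian path or a vertex cover, and the rest of the strategy never has to be optimized.

"My car won't start."

"It's almost certainly the engine. You'll need a new one."

"Then why are you looking at the fuses?"

"Have you seen the price of an engine? I'll order it when I've ruled out everything else."

"And what is the quickest way to rule out everything else?"

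"Ah. That's the hard part."

## 1. INTRODUCTION

The mechanic in this invented exchange expects every check to come out negative and still cannot afford to overlook anything. His bill is therefore governed by the cheapest list of checks that excludes all the minor faults. Our proof makes this precise.

### 1.1. Basic Problem Definition

In the basic model,[1] a device has exactly one fault, drawn from a known distribution $p$. Each fault has its own repair action, which has a fixed cost. Actions are tried until one succeeds.

We use terminology that also covers the extended models. A *step* is an action or an observation, and it answers yes or no. A yes from an action means success and ends the process. A *strategy* $\mathbf s$ chooses each step from the answers received so far, never repeats a step, and always ends in success. Without observations, a strategy is just a sequence. If $t(F)$ is the total amount paid when the fault is $F$, then

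$$\mathrm{ECR}(\mathbf s)=\sum_F p(F)\,t(F).$$

All numerical inputs are rational.

### 1.2. Extended Problems

Vomlelová[2] considers four separate extensions.

(1) *Dependent costs.* The price of an action depends on the action just before it.

(2) *Dependent actions.* Several actions may address one fault, and one action may address several faults. Outcomes are independent given the fault.

(3) *Dependent faults.* Each action addresses one fault, but several faults may be present, with a joint distribution given by a Bayesian network.

(4) *Observations.* Some steps give information and repair nothing.

### 1.3. Earlier Proofs

Theorems 1–4 below are those of Ref. 2, with the same numbers. There, Theorem 1 is deduced from the hardness of the traveling repairman problem.[3] Theorem 2 is quoted from a reduction of exact cover by three-sets,[4] and Theorem 3 is deduced from it. Theorem 4 uses a second exact-cover reduction. It requires a sharp lower bound over all strategy trees and a description of the trees that attain it, both of which are stated without proof.

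Lín[5] later used connections with covering problems to show that several variants are hard even to approximate, a stronger conclusion that we do not pursue. Hardness can indeed be imported from relatives such as min-sum set cover[6] or optimal decision trees,[7] but the analysis of expected costs is then done inside the imported theorem.

Our proofs of Theorems 1–4 assume only that Hamiltonian path and vertex cover are NP-complete.[8] They share one cost calculation and never determine the value or shape of an optimal strategy. The saving is greatest for observations. For the other models, where short separate arguments exist, the gain is that no further calculation is needed.

Concentrating the probability on one object, so that its path in a decision tree encodes a set cover, is a known device; see Cicalese, Laber, and Saettler[9] and the earlier work of Chakaravarthy et al.[10] A decision tree is obliged to exclude the alternatives before it answers. A troubleshooter is not, and may simply try the likely repair first. The ingredient we add is a price for that repair high enough to rule out such a guess.

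## 2. A LIKELY FAULT WITH AN EXPENSIVE REPAIR

A *plain model* consists of a set $U$ of $m$ faults, as yet without probabilities, and $r$ steps, with the following properties.

- Each step $S$ has a set $D(S)\subseteq U$ and answers yes exactly when the fault lies in $D(S)$.
- Each fault is repaired by at least one action.
- Each step costs 1 or 2. The cost may depend on the preceding step.

A *sweep* is a sequence of distinct steps whose sets cover $U$. Its cost is the cost of performing all of its steps in order.

Given an integer $k\ge 0$, put

$$W=2rm+1,\qquad C=W(k+1),\qquad K=\frac{WC+C-1}{W+m}.$$

The *augmented model* has one new fault $F_0$, on which all old steps answer no, and one new action $A_0$, which costs $C$ and repairs only $F_0$. An old step performed directly after $A_0$ costs what it would cost as a first step. Exactly one fault is present. It is $F_0$ with probability $W/(W+m)$, and each old fault has probability $1/(W+m)$.

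**LEMMA.** *The plain model has a sweep of cost at most $k$ if and only if the augmented model has a strategy with $\mathrm{ECR}\le K$.*

*Proof.* Multiplied by $W+m$, the inequality $\mathrm{ECR}\le K$ reads

$$W\,t(F_0)+\sum_{F\in U}t(F)\;\le\;WC+C-1\;=\;W(C+k)+(W-1). \tag{1}$$

Given a sweep of cost at most $k$, follow it until the first yes. If that yes comes from an observation, try the unused old actions until one succeeds. If no yes comes, perform $A_0$. Then $t(F_0)\le C+k$. Every old fault produces a yes and is repaired using old steps only, so the old faults contribute at most $2rm=W-1$. Hence (1) holds.

Conversely, take a strategy satisfying (1). Let $\sigma$ be the sequence of steps it performs before $A_0$ when the fault is $F_0$. By (1), $t(F_0)<C+k+1$, so $\sigma$ costs at most $k$. Suppose that $\sigma$ fails to cover some $F\in U$. Then $F$, like $F_0$, answers no throughout $\sigma$, so the strategy goes on to pay for $A_0$ under both faults. The left side of (1) is then at least $WC+C$, a contradiction. Thus $\sigma$ is a sweep. ■

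Ref. 2 also allows a service call, which always succeeds and costs more than any other action. The lemma is unaffected: in the converse, read "$A_0$" as the last action performed under $F_0$, which still costs at least $C$.

The augmented model is built in polynomial time, and the ECR of a strategy for it is found by running the strategy on each of the $m+1$ faults. An optimal strategy therefore tells us whether a sweep of cost at most $k$ exists. It remains only to see what the sweeps are in each model.

## 3. DEPENDENT COSTS

A mechanic who has just checked one part can reach a neighboring part cheaply. Two prices, one for near and one for far, are enough for hardness.

**THEOREM 1.** *With a single fault, one action per fault, and costs that depend on the preceding action, it is NP-hard to find a sequence of minimum ECR.*

*Proof.* We use the standard encoding of the following problem by costs 1 and 2.

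> Hamiltonian path: Given a graph $(V,E)$, can its vertices be ordered so that consecutive vertices are adjacent?[8]

Take $U=V$, with an action $A_v$ that repairs only $v$. It costs 1 if it comes first or directly follows an action $A_u$ with $uv\in E$, and it costs 2 otherwise. A sweep is an ordering of $V$, and it costs at most $|V|$ exactly when it is a Hamiltonian path. Apply the lemma with $k=|V|$. ■

From now on all costs are fixed.

## 4. DEPENDENT ACTIONS, DEPENDENT FAULTS

A bad contact between two parts may be cured by refitting either of them. The faults are then the edges of a graph, and the actions are its vertices.

**THEOREM 2.** *With a single fault and dependent actions, it is NP-complete to decide, for a given bound $K$, whether some sequence has $\mathrm{ECR}\le K$.*

*Proof.* We start from the following problem.

> Vertex cover: Given a graph $(V,E)$ and an integer $k\le|V|$, is there a set of at most $k$ vertices that meets every edge?[8]

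Take $U=E$. For each vertex $v$, take an action of cost 1 that repairs exactly the edges at $v$. A sweep of cost at most $k$ is a listing of a vertex cover of size at most $k$, so the lemma gives NP-hardness.

For membership in NP, take any instance and guess a sequence $A_1,\dots,A_n$ of distinct actions. The probability that its first $i$ actions fail is

$$u_i=\sum_F p(F)\prod_{j=1}^{i}p(A_j=\text{no}\mid F).$$

We check in polynomial time that $u_n=0$ and that $\mathrm{ECR}=\sum_{i=1}^n u_{i-1}c_{A_i}\le K$, where $c_{A_i}$ is the cost of $A_i$. ■

The passage to dependent faults is Vomlelová's relabeling,[2] which we write out for these instances. As in her reduction, the first successful action ends the process.

**THEOREM 3.** *With fixed costs, each action addressing only one fault, and dependence among faults given by a Bayesian network, it is NP-hard to find a sequence of minimum ECR.*

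*Proof.* Take the augmented model from Theorem 2. Build a network whose root $H$ has states $E\cup\{F_0\}$, with the probabilities of that model. For each action $A$, give $H$ a binary child $X_A$, a fault that is present exactly when $A$ would have repaired $H$. Now let $A$ address only $X_A$ and succeed exactly when $X_A$ is present. The network has polynomial size. The joint distribution of the outcomes of the actions is unchanged, and hence so is the ECR of every sequence. ■

## 5. OBSERVATIONS

Now suppose that each contact must be repaired individually, but a meter attached to a part shows whether one of its contacts is bad. Strategies become trees, which the lemma already allows.

**THEOREM 4.** *With a single fault, fixed costs, independent actions (one per fault), and observations, it is NP-hard to find a strategy of minimum ECR.*

*Proof.* Given an instance of vertex cover, take $U=E$. For each edge $e$, take an action $A_e$ that repairs only $e$. For each vertex $v$, take an observation $O_v$ that answers yes exactly on the edges at $v$. All these steps cost 1.

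The observations at the vertices of a cover form a sweep. Conversely, given a sweep, choose $v$ for each $O_v$ in it and one endpoint of $e$ for each $A_e$ in it. The chosen vertices meet every edge. So a sweep of cost at most $k$ exists exactly when a vertex cover of size at most $k$ does. Apply the lemma. ■

This completes the proof of the four theorems.

## 6. EQUALLY PROBABLE FAULTS

The instances used for Theorems 1 and 4 in Ref. 2 have features that the statements do not require: equally probable faults, with metric costs in the first case and unit costs in the second. The lemma does not preserve these features, so we recover them here. Nothing above depends on this section.

For dependent costs, give the plain model of Section 3 the uniform distribution. Its costs are symmetric and lie in $\{1,2\}$, so they are metric. The first $i$ actions cost at least $i$, with equality for all $i$ exactly on a Hamiltonian path. Such a path therefore exists exactly when $\mathrm{ECR}\le(|V|+1)/2$ is attainable.

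For observations, we keep Vomlelová's construction and prove the bound she states.

**PROPOSITION.** *Theorem 4 holds even if all faults are equally probable and all steps cost 1.*

*Proof.* The following problem is NP-complete.

> Exact cover by three-sets: Given a family of triples in a set of $3q$ elements, does it contain $q$ disjoint triples?[8]

Take one fault per element and three extra faults, one action per fault, and one observation per triple, answering yes exactly on that triple.

Fix a strategy, and let *group $i$* consist of the faults whose first yes comes at step $i$. They all meet the same $i$th step. Hence there are at most three of them, and if there are two or three, that step is an observation. In that case at most one member is repaired at step $i+1$. If one is, the others still share all their answers, so at most one is repaired at step $i+2$. The costs beyond step $i$ are thus at least $(1,2)$ for two members, and at least $(1,2,3)$ or $(2,2,2)$ for three.

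Define the *gain* of a fault $F$ as $q+4-t(F)$, and put $x=q+4-i$. According as group $i$ has 0, 1, 2, or 3 members, its total gain is at most

$$0,\qquad x,\qquad 2x-3,\qquad 3x-6.$$

For $i\le q$ we have $x\ge4$, and the last value is strictly the largest. For $i>q$ we have $x\le3$, and no value exceeds $\max(x,0)$. The gain of all faults together is therefore at most

$$G=\sum_{x=4}^{q+3}(3x-6)+3+2+1.$$

Equality forces groups $1,\dots,q$ to have three members each, so they form an exact cover.

Conversely, given an exact cover, observe its triples in turn. After a yes, try the three actions of that triple. If all $q$ answers are no, try the three extra actions. This strategy gains exactly $G$. Hence an exact cover exists if and only if some strategy has

$$\mathrm{ECR}\le q+4-\frac{G}{3q+3}=2+\frac{q(q+3)}{2(q+1)}.\qquad ■$$

## 7. CONCLUSIONS

The four hardness results have a common cause. When the likely repair is expensive enough, an optimal strategy must first exclude every other fault as cheaply as possible. In the basic model this means trying all the other actions, at a total cost that does not depend on their order. In the extended models it can mean finding a Hamiltonian path or a minimum vertex cover.

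All integers in the reductions are polynomially bounded, so the problems are NP-hard in the strong sense. The argument concerns exact optimization only. For hardness of approximation, see Ref. 5.

## References

1. Kalagnanam J, Henrion M. A comparison of decision analysis and expert rules for sequential diagnosis. In: Proc 4th Conf on Uncertainty in Artificial Intelligence (1988). New York: Elsevier; 1990. pp 271–281.
2. Vomlelová M. Complexity of decision-theoretic troubleshooting. Int J Intell Syst 2003;18:267–277.
3. Afrati F, Cosmadakis S, Papadimitriou C, Papageorgiou G, Papakostantinou N. The complexity of the travelling repairman problem. Inform Theor Appl 1986;20(1):79–87.
4. Sochorová M, Vomlel J. Troubleshooting: NP-hardness and solution methods. In: Proc 5th Workshop on Uncertainty Processing (WUPES 2000). Jindřichův Hradec; 2000.
5. Lín V. Decision-theoretic troubleshooting: Hardness of approximation. Int J Approx Reason 2014;55(4):977–988.
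6. Feige U, Lovász L, Tetali P. Approximating min sum set cover. Algorithmica 2004;40:219–234.
7. Hyafil L, Rivest RL. Constructing optimal binary decision trees is NP-complete. Inform Process Lett 1976;5(1):15–17.
8. Garey MR, Johnson DS. Computers and intractability: A guide to the theory of NP-completeness. San Francisco: Freeman; 1979.
9. Cicalese F, Laber E, Saettler AM. Decision trees for function evaluation: Simultaneous optimization of worst and expected cost. arXiv:1309.2796, Section 4.
10. Chakaravarthy VT, Pandit V, Roy S, Awasthi P, Mohania M. Decision trees for entity identification: Approximation algorithms and hardness results. In: Proc ACM Symp on Principles of Database Systems (PODS); 2007.
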